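# Global Threshold Optimization by Harmonic Bracketing for ANN-to-SNN Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold iteration chooses the threshold of a spiking neuron by minimizing a quantization and clipping error. Zhang et al. state that, for Gaussian inputs, this error has one stationary point and the iteration always reaches it. The statement is false: with enough output levels, the number of spurious minima grows faster than $\mu/\sigma$. We show that the claimed sign pattern does hold on a harmonic sequence of thresholds, and that its sign change brackets every global minimizer. This is proved for a class of log-concave inputs containing all Gaussian and Laplace laws. For every Gaussian input and output levels $a\le 0\le b$ with $a<b$, we then reach the global minimum within $\varepsilon\sigma^2$ using $\log_2\max(b,-a)+O(\log(1/\varepsilon))$ moment evaluations, with absolute constants. When $|\mu|/\sigma$ exceeds an absolute constant, the original iteration also converges to the global optimum, from one of two computable starting points.

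## 1 Introduction

Spiking Neural Networks (SNNs) communicate through discrete events and can run at low energy cost. A common way to obtain one is to convert a trained Artificial Neural Network (ANN). Under rate coding with even inputs, each converted neuron acts as a clipped uniform quantizer (Bu et al. 2022). A small threshold clips large activations, and a large threshold rounds coarsely.

Huang et al. (2025) balance these errors by a fixed-point iteration. Zhang et al. extend it to all output ranges $a\le0\le b$, including that of their H-MT neuron. Their main theorem (their Lemma 4.7) asserts, for Gaussian inputs, that the multiplier of the iteration crosses 1 exactly once, at the global optimum. Section 5.1 gives counterexamples, so a guarantee for all Gaussians needs a different statement. Zhang et al. also identify the iteration count and the input assumptions as limitations.

This article compares the error with a lower envelope that touches it whenever the mean is an output level. The contributions are:

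- **Localization.** We prove that the single crossing holds on harmonic thresholds and brackets every global minimizer. The result covers the inputs of Assumption 4.1, including Gaussian, Laplace and symmetric hyperbolic laws, with no bound on the mean (Theorem 4.6).
- **Global optimization.** For every Gaussian, we give an algorithm whose excess error decays geometrically, at a rate independent of $\mu,\sigma,a,b$ (Theorem 4.7). The original iteration can need order $b^2/\ln b$ steps even when it succeeds (Proposition 5.2).
- **Two starts.** For Gaussian inputs with sufficiently large $|\mu|/\sigma$, or with a sufficiently small optimal step, two runs of the original iteration suffice (Theorem 4.8).

## 2 Related Works

### 2.1 Threshold Selection for Conversion

Thresholds have been chosen by activation quantiles (Rueckauer et al. 2016) and by grid search (Li et al. 2021). The closest works are Huang et al. (2025) and Zhang et al., from whom we take the objective and the iteration. We do not use their uniqueness claims.

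### 2.2 Step Size of Uniform Quantizers

Max (1960) computed optimal steps for the centered Gaussian. Na and Neuhoff (2018) studied convexity of the error for symmetric quantizers and densities. Von Berg et al. (2026) proved uniqueness of the critical point for a centered Gaussian on a symmetric grid. They split the error into an infinite-grid term and a clipping term, as we do. These results concern zero mean, where the oscillation studied here is absent.

For a finite data vector, alternating updates are known to stall, and exact solvers enumerate or bucket the rounding breakpoints (Idelbayev et al. 2021; Amboage et al. 2026; Wei et al. 2026). A continuous law has no such finite list.

Our tools include the classical Fourier series for rounding errors (see Janson 2006), monotone likelihood ratios (Karlin 1968), and Chebyshev interpolation (Trefethen 2013).

## 3 Preliminaries

### 3.1 The Conversion Error

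Fix integers $a\le0\le b$ with $a<b$. The threshold $\theta$ and normalization $n$ of Zhang et al. enter only through the step $\Delta=\theta/n$. For an input $X$ with mean $\mu$, finite variance and a positive continuous density, put

$$q=\operatorname{clip}\big(\lfloor X/\Delta+\tfrac12\rfloor,a,b\big),\qquad D(\Delta)=\mathbb E(X-\Delta q)^2 .$$

For Gaussian $X$, their objective is $QE=\sqrt{2\pi}\,\sigma D$. When $a=0$, the error relative to ReLU differs from $D$ by a constant. We have $D<\mathbb EX^2$, and $D\to\mathbb EX^2$ as $\Delta\to0$ or $\infty$. Hence a minimizer exists.

Replacing $(X,a,b)$ by $(-X,-b,-a)$ preserves $D$. **Throughout, we therefore take $\mu\ge0$ and write $c=-a$.**

### 3.2 Threshold Iteration

Let $A=\mathbb Eq^2$ and $B=\mathbb E[Xq]$. The iteration is $\Delta\leftarrow k(\Delta)\Delta$, where $k=B/(\Delta A)$. One *evaluation* computes $A$ and $B$ at one step. It yields both $k$ and $D=\mathbb EX^2-2\Delta B+\Delta^2A$. Differentiation gives

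$$h(\Delta):=\frac{D'(\Delta)}{2\Delta}=-\mathbb E[q(X/\Delta-q)]=A\,(1-k).\tag{1}$$

Comparing (1) with the formula for $D$ gives $B'=\Delta A'/2$. The update map $T=B/A$ therefore satisfies $T'=(-A'/A)(T-\Delta/2)$. This is nonnegative, because $A'\le0$ and $|X|\ge\Delta|q|/2$. So the iterates converge monotonically to the first zero of $h$ in the downhill direction.

## 4 Method

This section constructs the envelope, derives the bracket, and optimizes inside it. The proofs are in Appendices A–C. We write $\varphi$ and $\bar\Phi$ for the standard normal density and tail.

### 4.1 A Lower Envelope of the Error

**Assumption 4.1.** $X=\mu+SZ$, where $Z$ is standard normal and $S>0$ is independent of $Z$. The variable $\ln S$ is constant or has a log-concave density, and the density $g$ of $SZ$ is log-concave.

A constant $S=\sigma$ gives the Gaussian. An exponential $S^2$ gives the Laplace law. A density for $S^2$ proportional to $e^{-\lambda_1v-\lambda_2/v}$ gives a symmetric hyperbolic law. Let $\bar G$ be the tail of $g$, and put

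$$\eta(\Delta)=\frac{\Delta\, g(\Delta/2)}{2\,\bar G(\Delta/2)}.$$

**Definition 4.2.** The rounding error, clipping error and envelope are

$$\Theta(s,\Delta)=\mathbb E\operatorname{dist}(s+SZ,\Delta\mathbb Z)^2,\qquad \mathcal C=D-\Theta(\mu,\cdot)\ge0,\qquad L=\Theta(0,\cdot)+\mathcal C.$$

Put $P=\partial_\Delta\Theta(\mu,\Delta)/(2\Delta)$ and $p=\partial_\Delta\Theta(0,\Delta)/(2\Delta)$.

To describe clipping, let $V=\nu+SZ$ have density $f$. Set $Y=V/\Delta$, $Q=\lfloor Y+\frac12\rfloor$, $u=Y-Q$, $\tau_i=i-\frac12$ and $x_i=\tau_i\Delta$. For an integer $m\ge0$, define

$$r_m=\mathbb E[(Q-m)_+(m-u)]=\sum_{i>m}\mathbb E[2\tau_i-Y;\,Y>\tau_i],\tag{2}$$

$$N_m=-\Delta r_m'=\sum_{i>m}\Big(\tau_i^2\Delta f(x_i)-\mathbb E[Y;\,Y>\tau_i]\Big).\tag{3}$$

The subscript $+$ refers to $(V,m)=(X,b)$, and the subscript $-$ to $(V,m)=(-X,c)$. Applying (1) with and without clipping gives

$$h=P-r_+-r_-,\qquad \ell:=\frac{L'}{2\Delta}=p-r_+-r_-.\tag{4}$$

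It also shows that $P$ is the sum of $r_0$ for $V=X$ and $r_0$ for $V=-X$. Exponential tails justify differentiating all series termwise.

**Lemma 4.3.** *$\Theta(s,\Delta)$ is nondecreasing in $\operatorname{dist}(s,\Delta\mathbb Z)$. Hence $D\ge L$. If $\mu>0$, then $D=L$ and $h=\ell$ at every harmonic step $\mu/j$, $j=1,2,\dots$*

**Lemma 4.4.** *We have $\bar G(\Delta/2)/6\le p\le1/12$ and $0\le-\Delta p'\le\eta p$.*

**Lemma 4.5.** *(i) Let $m\ge1$ and $m\Delta\ge\nu$, and put $\gamma_m=m^2-\frac34+\frac{m+1}3$. Then*

$$N_m\ge\gamma_m\Delta\sum_{i>m}f(x_i),\qquad N_m>\eta r_m>0.$$

*If also $m\ge2$, then $N_m>2\eta r_m$.*

*(ii) If $\nu\le0$, then $0\le r_0\le p/2$ and $N_0\ge0$.*

Thus the clipping slope in (i) decays faster than the centered rounding slope. This comparison produces the single crossing.

### 4.2 Harmonic Bracketing

**Theorem 4.6.** *Let Assumption 4.1 hold.*

*(i) If $\mu>0$ and $b\ge1$, there is $j_*\in\{0,\dots,b-1\}$ such that, for $j=1,\dots,b$,*

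$$k(\mu/j)\le1\iff j\le j_*.$$

*Every global minimizer $\Delta_*$ of $D$ satisfies*

$$\alpha:=\frac{\mu}{j_*+1}<\Delta_*\le\frac{\mu}{j_*}=:\beta,$$

*where $\mu/0=\infty$.*

*(ii) If $\mu=0$ or $b=0$, then $k=1$ at exactly one point, with $k>1$ before it and $k<1$ after it. This point is the global minimizer.*

Binary search finds $j_*$ in $\lceil\log_2b\rceil$ evaluations. Part (ii) completes the list of cases. Its centered, symmetric Gaussian instance is known (von Berg et al. 2026).

### 4.3 Global Optimization for Gaussian Inputs

**Algorithm 1: Harmonic bracketing**

**Input:** $\mu,\sigma,a,b$ and an integer $M\ge1$. Rescale so that $\sigma=1$.

*Bisecting* an interval means halving it $M$ times and returning the final right endpoint. Each time, keep the left half exactly when $k\le1$ at the midpoint.

1. If $\mu=0$ or $b=0$, bisect $(0,2]$ and output the result.
2. Find $j_*$ by binary search.
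3. If $j_*\ge1$, form the windows $\big[\alpha,\min(\beta,\frac{\mu+2}{j_*+1})\big]$ and $\big[\max(\alpha,\frac{\mu-2}{j_*}),\beta\big]$.
4. If $j_*=0$, form the window $[\max(\mu,1),\mu+2]$. If also $\mu<1$, bisect $[\mu,1]$ and keep the result as a candidate.
5. On each window, interpolate $D$ as a function of $\ln\Delta$ at $M+1$ Chebyshev points. Keep a minimizer of the interpolant on that window as a candidate.

**Output:** the candidate $\hat\Delta$ with least $D$, in the original units. The threshold is $n\hat\Delta$.

**Theorem 4.7.** *For every $X\sim\mathcal N(\mu,\sigma^2)$ and all integers $a\le0\le b$ with $a<b$, Algorithm 1 uses at most $\lceil\log_2\max(b,-a)\rceil+2M+4$ evaluations, and*

$$D(\hat\Delta)\le\min_{\Delta>0}D(\Delta)+1000\,(4/5)^M\sigma^2.$$

We assume exact real arithmetic. The remaining work is to construct and minimize at most two polynomials of degree $M$.

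**Theorem 4.8.** *There are absolute constants $R,\delta>0$ with the following property. Let $X\sim\mathcal N(\mu,\sigma^2)$ with $\mu>0$, let $b\ge1$, and let $\Delta_*$ be a global minimizer. If $\mu\ge R\sigma$ or $\Delta_*\le\delta\sigma$, then threshold iteration converges to $\Delta_*$ from at least one finite endpoint of $[\alpha,\beta]$.*

## 5 Comparison with Threshold Iteration

In this section $X$ is Gaussian with $\sigma=1$. The proofs are in Appendix D.

### 5.1 Spurious Local Minima

**Proposition 5.1.** *(i) For $\mu=6$, $b=3$ and any $a\le0$, we have $k(3)<1<k(4.8)$.*

*(ii) Put $J=\mu\sqrt{\ln\mu}/(\sqrt2\pi)$. For all sufficiently large $\mu$, all $b\ge2J$ and all $a\le0$, the error has at least $J-2$ local minima that are not global.*

This contradicts Lemma 4.7 of Zhang et al. and, for $a=0$, Theorem 4.10 of Huang et al. (2025). The proof of Zhang et al. has a gap after their Equation (96), where a single sign change of a sum is inferred from the behavior of its summands.

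### 5.2 Number of Iterations

**Proposition 5.2.** *Let $\mu=0$ and $-a=b$, with $b$ sufficiently large. From any start $\Delta\ge12\sqrt{\ln b}/b$, threshold iteration needs at least $b^2/(200\ln b)$ steps to come within a factor 2 of the optimal step.*

In this example the density is bounded and there are $2b+1$ levels, so $\min D$ is at least a constant times $b^{-2}$. Algorithm 1 therefore attains relative error $\varepsilon$ in $O(\log(b/\varepsilon))$ evaluations.

## 6 Conclusion

The conversion error can have many local minima, but under Assumption 4.1 a binary search over harmonic thresholds brackets the global ones. For every Gaussian input, this gives global optimization with logarithmically many evaluations.

The rate in Theorem 4.7 is proved only for Gaussians. We have not computed the constants in Theorem 4.8, and we do not know whether two starts always suffice outside its hypotheses. Theorem 4.7 does cover those remaining Gaussian cases. All results concern the single-neuron objective, and we make no claim about network accuracy.

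## References

Amboage, J.; et al. 2026. Optimal Post-Training Quantization Scales and Where to Find Them. arXiv:2606.10890.

Bu, T.; et al. 2022. Optimal ANN-SNN Conversion for High-Accuracy and Ultra-Low-Latency Spiking Neural Networks. In *ICLR*.

Huang, Z.; et al. 2025. Differential Coding for Training-Free ANN-to-SNN Conversion. In *ICML*.

Idelbayev, Y.; et al. 2021. Optimal Quantization Using Scaled Codebook. In *CVPR*.

Janson, S. 2006. Rounding of Continuous Random Variables and Oscillatory Asymptotics. *Annals of Probability*.

Karlin, S. 1968. *Total Positivity*. Stanford University Press.

Li, Y.; et al. 2021. A Free Lunch from ANN: Towards Efficient, Accurate Spiking Neural Networks Calibration. In *ICML*.

Max, J. 1960. Quantizing for Minimum Distortion. *IRE Transactions on Information Theory*.

Na, S.; and Neuhoff, D. L. 2018. On the Convexity of the MSE Distortion of Symmetric Uniform Scalar Quantization. *IEEE Transactions on Information Theory*.

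Rueckauer, B.; et al. 2016. Theory and Tools for the Conversion of Analog to Spiking Convolutional Neural Networks. arXiv:1612.04052.

Trefethen, L. N. 2013. *Approximation Theory and Approximation Practice*. SIAM.

von Berg, J.; Datres, M.; Kneißl, C.; and Kutyniok, G. 2026. Scale Sensitivity in Low-Bit Post-Training Quantization: Curvature of the Quantization Error Landscape. arXiv:2609.37416.

Wei, Z.; et al. 2026. The Complexity of Exact Quantization with Scaled Codebooks. arXiv:2612.45115.

Zhang, W.; Huang, Z.; Bu, T.; Huang, T.; and Yu, Z. Generalized Threshold Optimization with Harmony Multi-Threshold Neurons for Accurate ANN-to-SNN Conversion.

## A Proofs of the Lemmas in Section 4.1

### A.1 Proof of Lemma 4.3

Condition on $S$, and let $\varpi$ be the $\Delta$-periodization of the density of $SZ$. By Jacobi's product formula, $\varpi$ is even and nonincreasing on $[0,\Delta/2]$. For $x,s\in[0,\Delta/2]$ we have $|x-s|\le\operatorname{dist}(x+s,\Delta\mathbb Z)$. Therefore

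$$\partial_s\Theta=\int_0^{\Delta/2}2x\,[\varpi(x-s)-\varpi(x+s)]\,dx\ge0.$$

So $D-L=\Theta(\mu,\Delta)-\Theta(0,\Delta)\ge0$. This difference vanishes at $\mu/j$, and hence so does its derivative. ∎

### A.2 Proof of Lemma 4.4

First let $S=1$, and write $p_0$ for $p$. By (3),

$$-p_0'=2\Delta^{-2}\sum_{i\ge1}(x_i^2-1)\varphi(x_i).$$

Put $\rho=-2p_0'/\varphi(\Delta/2)$, $t=\Delta^{-2}$ and $d_i=i(i-1)/2$. Poisson summation gives the second of the following expressions:

$$\rho=4\sum_{i\ge1}(\tau_i^2-t)e^{-d_i/t}
=16\pi^2\sqrt{2\pi}\;t^{5/2}e^{1/(8t)-2\pi^2t}\sum_{l\ge1}(-1)^{l-1}l^2e^{-2\pi^2(l^2-1)t}.$$

For $t\le1/4$, each $t^{-2}e^{-d_i/t}$ with $i\ge2$ increases in $t$. The first expression then gives

$$\frac14\frac{d\rho}{dt}\le-1+16\sum_{i\ge2}\tau_i^2d_ie^{-4d_i}=-1+36e^{-4}+300e^{-12}+\cdots<0.$$

For $t\ge1/4$, the sum over $l$ is within $10^{-5}$ of 1, and its derivative is below $10^{-3}$ in absolute value. Its prefactor has logarithmic derivative at most $10-2\pi^2<-9$. Thus $\rho$ is positive and increasing in $\Delta$ on all of $(0,\infty)$.

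Since

$$p_0(\Delta)=\tfrac12\int_\Delta^\infty\rho(x)\varphi(x/2)\,dx,\qquad \bar\Phi(\Delta/2)=\tfrac12\int_\Delta^\infty\varphi(x/2)\,dx,$$

the function $p_0$ is positive and decreasing, and $\chi(\Delta)=p_0(\Delta)/\bar\Phi(\Delta/2)$ is increasing. The Fourier series (5) below gives $p_0(0+)=1/12$, so $\chi\ge1/6$.

For general $S$, we have $p(\Delta)=\mathbb Ep_0(\Delta/S)$ and

$$\frac{p(\Delta)}{\bar G(\Delta/2)}=\frac{\mathbb E[\chi(\Delta/S)\,\bar\Phi(\Delta/2S)]}{\mathbb E\,\bar\Phi(\Delta/2S)}.$$

If $\ln S$ has a log-concave density, the law of $w=\ln(\Delta/S)$ increases with $\Delta$ in likelihood ratio order. Reweighting by $\bar\Phi(e^w/2)$ preserves this order. The displayed ratio is therefore nondecreasing, as it also is for constant $S$. Its logarithmic derivative gives $-\Delta p'\le\eta p$. The other bounds follow by averaging over $S$. ∎

### A.3 Proof of Lemma 4.5

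(i) Write $f_i=f(x_i)$. For $i>m$, put $z=x_i-\nu$, so that $z\ge\Delta/2$. The density $g(x)$ is a convex decreasing function of $x^2$. For $0\le w\le\Delta$,

$$\frac{(z+w)^2-z^2}{(z+\Delta)^2-z^2}\ge\frac{w^2}{\Delta^2},\qquad\text{so}\qquad f(x_i+w)\le f_i-\frac{w^2}{\Delta^2}(f_i-f_{i+1}).$$

Hence $\Pr(Q=i)\le\Delta[f_i-(f_i-f_{i+1})/3]$. Since $f$ decreases on this cell, also $\mathbb E[Y;Q=i]\le i\Pr(Q=i)$.

The term subtracted in (3) equals $\sum_{i>m}(i-m)\mathbb E[Y;Q=i]$. Inserting these bounds and summing by parts gives

$$N_m\ge\Delta\sum_{i>m}\Big[(m-1)i+\frac14+\frac{2i-1-m}{3}\Big]f_i\ge\gamma_m\Delta\sum_{i>m}f_i.$$

By log-concavity, $g/\bar G$ is nondecreasing, so $\Delta f_i\ge2\eta\Pr(V>x_i)$. By (2),

$$0<r_m\le(m+\tfrac12)\sum_{i>m}\Pr(V>x_i).$$

Thus $N_m\ge\frac{2\gamma_m}{m+1/2}\,\eta r_m$. The coefficient is $11/9$ for $m=1$ and exceeds 2 for $m\ge2$.

(ii) By conditioning and rescaling, take $S=1$. For $x>0$, we have $f(x)=e^{-\nu^2/2}e^{-|\nu|x}\varphi(x)$. The factor $e^{-|\nu|x}$ is completely monotone in $x^2$. By Bernstein's theorem,

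$$f(x)=\int_{(0,1]}s^{-1}\varphi(x/s)\,\Lambda(ds)\qquad(x>0)$$

for a positive measure $\Lambda$. Integrating over $x>0$ shows that its mass is $2\bar\Phi(|\nu|)\le1$. Hence $r_0(\Delta)=\frac12\int p_0(\Delta/s)\,\Lambda(ds)$. The claims follow because $p_0$ is positive and decreasing. ∎

## B Proof of Theorem 4.6

**Step 1: if $\mu>0$ and $b\ge1$, then $h<0$ on $(0,\mu/b]$.** By conditioning and rescaling, take $S=1$. We split $-\Delta h=\mathbb E[q(X-\Delta q)]$ according to $q$.

Each cell $1\le q<b$ contributes a nonnegative amount, since the density increases there. Put $d=\mu-b\Delta\in[0,\mu)$. The event $q=b$ contributes

$$b\,[\varphi(d+\Delta/2)+d\Pr(q=b)]\ge\varphi(d+\Delta/2).$$

On $q<0$, we have $q(X-\Delta q)\ge-\Delta|q|/2\ge-|X|$. This event therefore contributes at least

$$-\mathbb E[|X|;X<-\Delta/2]\ge-\varphi(\mu+\Delta/2).$$

The total is positive because $d<\mu$.

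**Step 2: the envelope slope crosses zero at most once.** Suppose that $b\ge2$, or that $b,c\ge1$. Let $\Delta\ge\mu/b$ be a zero of $\ell$, so that $p=r_++r_-$. Lemma 4.4 gives

$$\Delta\ell'\ge-\eta p+N_++N_-.$$

If $c\ge1$, Lemma 4.5 gives $N_++N_->\eta(r_++r_-)=\eta p$. If $c=0$, it gives $r_+\ge p/2$, so $N_++N_->2\eta r_+\ge\eta p$. Thus $\ell'>0$ at every such zero, and there is at most one.

**Step 3: part (i).** For $b=1$, Step 1 proves the claim with $j_*=0$. Let $b\ge2$. Since $h=\ell$ at harmonic steps, Steps 1 and 2 and (1) give the stated sign pattern. They also give $\ell<0$ on $[\mu/b,\alpha]$ and $\ell>0$ on $(\beta,\infty)$.

For $\Delta>\beta$, it follows that $D(\Delta)\ge L(\Delta)>L(\beta)=D(\beta)$. Similarly, $D(\Delta)\ge D(\alpha)$ on $[\mu/b,\alpha]$, and Step 1 extends this to $(0,\alpha]$. Finally, $\alpha$ is not a minimizer, since $h(\alpha)<0$.

**Step 4: part (ii).** If $\mu=0$ and $b,c\ge1$, then $h=\ell$ and Step 2 applies. The case $\mu=c=0$ reduces to $b=0$ by reflection.

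Let $b=0$ and $f(x)=g(x+\mu)$. On $x>0$, the function $e(x)=-xf'(x)/f(x)$ is positive and strictly increasing. Put $\tau=c+\frac12$. For $|y-i|\le\frac12$, put $\omega(y)=\frac i2[\frac14-(y-i)^2]$. Integrating (1) by parts on each cell gives

$$-\frac{h(\Delta)}{\Delta f(\tau\Delta)}=c\int_\tau^\infty(y-c)\frac{f(y\Delta)}{f(\tau\Delta)}\,dy-\int_0^\tau\frac{\omega(y)}{y}\,e(y\Delta)\frac{f(y\Delta)}{f(\tau\Delta)}\,dy.$$

The logarithmic derivative of the density ratio with respect to $\ln\Delta$ is $e(\tau\Delta)-e(y\Delta)$. So the first integral strictly decreases and the second increases. There is at most one zero, with the stated signs on either side. In all cases a zero exists, because $D$ has a minimizer. ∎

## C Proofs of the Theorems in Section 4.3

Here $S=\sigma=1$. Put $y=\mu/\Delta$, $t=\Delta^{-2}$ and $E_l=e^{-2\pi^2l^2t}$.

### C.1 Fourier Estimates

Let $K=\Delta h'$ and $K_\infty=\Delta P'$, so that $K=K_\infty+N_++N_-$. Differentiating the Fourier series

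$$\Theta(\mu,\Delta)=\frac{\Delta^2}{12}+\frac{\Delta^2}{\pi^2}\sum_{l\ge1}\frac{(-1)^l}{l^2}E_l\cos2\pi ly$$

gives

$$P=\frac1{12}+\sum_{l\ge1}(-1)^lE_l\Big[\Big(\frac1{\pi^2l^2}+2t\Big)\cos2\pi ly+\frac{y}{\pi l}\sin2\pi ly\Big],\tag{5}$$

$$K_\infty=\sum_{l\ge1}(-1)^{l-1}E_l\Big[(2y^2-8\pi^2l^2t^2)\cos2\pi ly-\Big(8\pi lyt+\frac y{\pi l}\Big)\sin2\pi ly\Big].\tag{6}$$

For $t\ge1$, these imply $|P-\frac1{12}|\le3(y+t)E_1$ and $|K_\infty|\le80(y+t)^2E_1$.

Let $b\ge1$, and let $\Delta\in[\mu/b,1]$ be a zero of $h$. Then $P=r_++r_-$, and $r_-\le1/24$ if $c=0$. Also $\eta\ge\frac\Delta2\sqrt{2/\pi}\ge\Delta/3$. Lemma 4.5 gives $N_++N_-\ge\frac\Delta3(P-\frac1{24})$. At every such zero, therefore,

$$K\ge\Delta/72-81(y+t)^2E_1.\tag{7}$$

### C.2 Proof of Theorem 4.7

**The searched intervals contain every minimizer.** A unit-variance Gaussian $V$ with mean $\nu$ satisfies

$$\mathbb E[V\mid V>x]\le\max(x,\nu)+\sqrt{2/\pi}.$$

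If $\Delta>\mu+2$, it follows that $\mathbb E[|X|\mid q=i]<|i|\Delta$ for every output $i\ne0$. Then $h>0$ by (1). So $\Delta_*\le\mu+2$. When $b=0$, only $-X$ contributes, and the same argument gives $\Delta_*\le2$. This handles lines 1 and 4 of the algorithm.

For line 3, note that $D(\Delta_*)\le D(\mu/b)\le1$. Some output level is therefore within $\sqrt{D(\Delta_*)}+\mathbb E|Z|\le2$ of $\mu$. By Theorem 4.6, the nearest level is $j_*\Delta_*$ or $(j_*+1)\Delta_*$. Thus $\Delta_*$ lies in one of the two windows.

**Bisection.** Line 1 is justified by Theorem 4.6(ii). On $[\mu,1]$ we have $y\le1\le t$, so

$$81(y+t)^2E_1\le324\,t^{5/2}e^{-2\pi^2t}\Delta<10^{-6}\Delta.$$

By (7), $h$ has at most one zero there and crosses upward. Bisection therefore keeps the minimizer of that interval inside its bracket.

In both uses of bisection, $D'\le\Delta\mathbb E|q|\le2\mathbb E[|X|;q\ne0]\le4$. The returned endpoint has excess error at most $8\cdot2^{-M}$ over the minimum on its interval.

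**Interpolation.** Each window has length at most $4/(1+\mu)$ in the variable $\ln\Delta$. For line 3, use the bound $\ln2$ when $\mu\le4$ and the bound $\ln\frac{\mu}{\mu-2}$ otherwise. For line 4, use $\min(\ln3,2/\mu)$. At each point of a window, some output level is within 2 of $\mu$.

Let $\Gamma=\{a,\dots,b\}$. The formula

$$D(\Delta)=\Delta^3\int_{\mathbb R}\operatorname{dist}(v,\Gamma)^2\varphi(\Delta v-\mu)\,dv$$

is holomorphic for $|\arg\Delta|<\pi/4$. Consider the Bernstein ellipse with parameter $5/4$ around a window, in the variable $\ln\Delta$. Its semiaxes are $1.025$ and $0.225$ times the half-length of the window. Inside it, the argument $\psi=\arg\Delta$ satisfies $|\psi|\le1/(2+2\mu)$, and $\operatorname{dist}(\mu,|\Delta|\Gamma)\le2.2$.

Put $\lambda=\cos2\psi\ge\frac12$ and $\mu'=\mu\cos\psi/\lambda$. Then $|\mu'-\mu|\le4\mu\psi^2\le\frac14$, and

$$|\varphi(xe^{\mathrm i\psi}-\mu)|=e^{\mu^2\sin^2\psi/(2\lambda)}\varphi\big(\sqrt\lambda\,(x-\mu')\big).$$

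Substitute $x=|\Delta|v$ and use $\operatorname{dist}(x,|\Delta|\Gamma)\le|x-\mu|+2.2$. This gives

$$|D|\le e^{1/4}\sqrt2\,(\sqrt2+\tfrac14+2.2)^2<30.$$

Theorem 8.2 of Trefethen (2013) states that a function holomorphic and bounded by $H$ inside the Bernstein ellipse with parameter $\varrho>1$ has degree-$M$ Chebyshev interpolation error at most $4H\varrho^{-M}/(\varrho-1)$. Here this is $480(4/5)^M$. Minimizing the interpolant loses at most twice that amount.

After the binary search, there are at most two subproblems. Each uses at most $M+1$ evaluations, plus one for its candidate. ∎

### C.3 Proof of Theorem 4.8

Suppose that no constants work. Then there is a sequence of counterexamples along which either $\Delta_*\to0$, or $\mu\to\infty$ with $\Delta_*\ge\delta'>0$. Write $j=j_*$.

**Case 1: $\mu\to\infty$ and $\Delta_*\ge\delta'$.** We first show, along a subsequence, that $D(\Delta_*)-L(\Delta_*)\to0$. If $\Delta_*\to\infty$, this follows from $D(\Delta_*)\le1$ and $L(\Delta_*)\ge\Theta(0,\Delta_*)\to1$. If $\Delta_*$ is bounded, then $j\to\infty$. Since $\ell\le1/12$ on the bracket,

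$$D(\Delta_*)-L(\Delta_*)\le L(\beta)-L(\Delta_*)\le(\beta^2-\Delta_*^2)/12\to0.$$

Put

$$w(s,\Delta)=\tfrac12\partial_s^2\Theta(s,\Delta)=1-\Delta\sum_{i\in\mathbb Z}\varphi(x_i-s).$$

Poisson summation gives $w(0,\Delta)=2\sum_{l\ge1}(-1)^{l-1}E_l>0$. Also $w\to1$ as $\Delta\to\infty$, uniformly for $|s|\le1$. By compactness, there are $w_0>0$ and $0<s_0<\delta'/4$ such that $w\ge w_0$ whenever $|s|\le s_0$ and $\Delta\ge\delta'/2$.

Let $s_*=\operatorname{dist}(\mu,\Delta_*\mathbb Z)$. With Lemma 4.3, we obtain $D(\Delta_*)-L(\Delta_*)\ge w_0\min(s_*,s_0)^2$. Hence $s_*\to0$.

The lattice point nearest to $\mu$ is $j'\Delta_*$, where $j'\in\{j,j+1\}$ and $j'\ge1$. For $\Delta$ between $\Delta_*$ and $\mu/j'$, we eventually have $s:=|\mu-j'\Delta|\le s_0$ and $\Delta\ge\delta'/2$. By (3), with $Q$ the rounding of $X/\Delta$,

$$\Delta^2K_\infty=\mathbb E[X\Delta Q]-\Delta\sum_{i\in\mathbb Z}x_i^2\varphi(x_i-\mu)=\mu^2w(s,\Delta)+O(\mu).$$

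The error term is uniform, because $|X-\Delta Q|\le s+|Z|$ and $\Delta\sum_i(1+(x_i-\mu)^2)\varphi(x_i-\mu)=O(1)$ on this range.

So $K\ge K_\infty>0$ on the whole segment, and $\Delta_*$ is the only zero of $h$ there. The iteration from $\mu/j'$ converges to $\Delta_*$, a contradiction.

**Case 2: $\Delta_*\to0$.** The zeros of the analytic function $h$ are isolated. Since the run from $\alpha$ fails, $h$ has a largest zero $\Delta_1$ in $(\alpha,\Delta_*)$. We have $h<0$ on $(\Delta_1,\Delta_*)$, so $K(\Delta_1)\le0$. By (7),

$$(y+t)^2E_1\ge\Delta_1/5832\quad\text{at }\Delta_1.\tag{8}$$

Thus $y\ge e^{9t}$ there eventually. Consequently $j\ge e^{8/\alpha^2}$ and $\mu\ge e^{7/\alpha^2}$, and $\beta$ is finite. The run from $\beta$ also fails, so $h$ has a smallest zero $\Delta_2$ in $(\Delta_*,\beta]$. It satisfies $K(\Delta_2)\le0$, while $K(\Delta_*)\ge0$.

Parametrize the bracket by $\Delta=\alpha(1+\xi/j)$ with $0\le\xi\le1$, and put $\kappa=2j^2e^{-2\pi^2/\alpha^2}$. By (8), $\kappa$ is at least a constant times $\alpha$. Both $t-\alpha^{-2}$ and $y-(j+1-\xi)$ tend to zero in $C^2[0,1]$. By (3), $N_-$ and its first two derivatives are $O(\alpha^{-C}e^{-\mu^2/4})=o(\kappa)$ for an absolute $C$. So (6) gives

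$$K/\kappa=\cos2\pi\xi+N_+/\kappa+o(1)\quad\text{in }C^2[0,1].\tag{9}$$

Next we control $N_+$. Put $z_i=x_i-\mu$. At $\Delta_1$, Lemma 4.5 and (9) give

$$\tfrac12b^2\,\bar\Phi(z_{b+1})\le N_+\le2\kappa.$$

Since $b>j$, it follows that $z_{b+1}\ge(2\pi-o(1))/\alpha$. Hence $z_i\ge6/\alpha$ for all $i>b$ and $\Delta\ge\Delta_1$.

Let $n_i$ be the $i$th summand of $N_+$, and let $I_i=\mathbb E[X;X>x_i]\le x_i\varphi(z_i)/z_i$. Differentiation in $\Delta$ gives

$$n_i'=-\tau_i^2(x_iz_i-2)\varphi(z_i)+\Delta^{-2}I_i,$$

$$n_i''=\tau_i^3(x_iz_i^2-3z_i-x_i-x_i^{-1})\varphi(z_i)-2\Delta^{-3}I_i.$$

As $x_i\ge z_i\to\infty$, we obtain $n_i''=(1+o(1))\tau_iz_i|n_i'|$, uniformly in $i$. Also $\tau_iz_i\alpha/j\ge6$. Therefore

$$\partial_\xi^2N_+\ge5\,|\partial_\xi N_+|\quad\text{on }[\Delta_1,\beta].\tag{10}$$

Let $\xi_1,\xi_2$ correspond to $\Delta_1,\Delta_2$. Since $K\le0\le N_+$ at both points, (9) places them in $[\frac14-o(1),\frac34+o(1)]$. So $\cos2\pi\xi\le o(1)$ on $[\xi_1,\xi_2]$.

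Since $K(\Delta_*)\ge0$, the maximum of $K$ on this interval is attained at an interior point $\xi_0$. There $\partial_\xi K=0$, so $|\partial_\xi N_+|/\kappa=2\pi|\sin2\pi\xi_0|+o(1)$. Now (9) and (10) give

$$\partial_\xi^2K/\kappa\ge4\pi^2|\cos2\pi\xi_0|+10\pi|\sin2\pi\xi_0|-o(1)>0.$$

This is impossible at a maximum. ∎

## D Proofs of the Propositions in Section 5

We use the bound $r_m\le\sum_{i>m}\tau_i\Pr(V>x_i)$, which follows from (2).

### D.1 Proof of Proposition 5.1

Take $y=j+\frac14$ with $1\le j<b$. In (5), the even terms form an alternating series with nonpositive sum. The odd terms sum to at most $-\frac y\pi(E_1-E_3/3)$. Since $h\le P$,

$$h(\mu/y)\le\frac1{12}-\frac{2y}{3\pi}E_1<0\quad\text{whenever}\quad ye^{-2\pi^2y^2/\mu^2}>\frac\pi8.\tag{11}$$

(i) For $\mu=6$ and $y=5/4$, the left side of the condition exceeds $0.53$. So $k(4.8)>1$. At the harmonic step $\Delta=3$, we have $p\ge\bar\Phi(1.5)/6>0.01$ and $r_++r_-<10^{-4}$. So $h(3)=\ell(3)>0$, that is, $k(3)<1$.

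(ii) At $\Delta=\mu/\lfloor J\rfloor$, we have $\Delta\to0$ and $b\Delta\ge2\mu$. Thus $p\to1/12$ and $r_\pm=O(\Delta^{-2}e^{-\mu^2/4})\to0$. By Appendix B, $j_*\ge\lfloor J\rfloor$, and $h(\mu/j)>0$ for every $j\le\lfloor J\rfloor$.

For large $\mu$, the condition in (11) holds at $y=5/4$ and at $y=J$. By log-concavity it holds between them. Hence each interval $(\mu/(j+\frac14),\mu/j)$ with $1\le j<\lfloor J\rfloor$ contains a local minimum. These intervals are disjoint and lie above $\beta$, so none of the minima is global. ∎

### D.2 Proof of Proposition 5.2

Put $d=\sqrt{\ln b}/b$. At $\Delta=3d$, we have $r_\pm\le\Delta^{-2}\bar\Phi(b\Delta)\to0$ and $p\to1/12$. Theorem 4.6(ii) then gives $\Delta_*<3d$.

For $1/b\le\Delta\le1/2$, the event $|X|\ge1$ implies $|q|\ge1/(2\Delta)$. So $A\ge0.079/\Delta^2$. Since $h\le1/12$, Equation (1) gives $k\ge1-1.06\Delta^2$, and therefore

$$T(\Delta)^{-2}\le\Delta^{-2}+4.$$

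By monotonicity of $T$, it is enough to start at $12d$. To reach $6d$, the quantity $\Delta^{-2}$ must grow by $1/(48d^2)$. This takes at least $b^2/(192\ln b)$ steps. ∎
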